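# Secret key authentication capacity region over many rounds: a single-letter limit and its rate of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the average authentication capacity region of Perazzone, Graves, Yu and Blum. The region describes the trade-off among message rate $r$, authentication rate $\alpha$ and key consumption rate $\kappa$ when one key protects $j$ rounds of communication. For all finite-alphabet memoryless channels, we give an inner bound that contains theirs and, for $r>0$, a single-letter outer bound. The two differ by $O(j^{-1/2})$ in $\kappa$. For $r>0$, this determines the limit of the region as $j\to\infty$, with the blocklength tending to infinity first.

For binary symmetric channels in which the adversary's link is noisier than the destination's but not useless, the new inner bound is strictly larger for every $j\ge2$, and the order $j^{-1/2}$ is optimal. For these channels we also find the exact region for every $j$ on an interval of authentication rates.

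## I. Introduction

An authentication key wears out, because each transmission it protects tells an eavesdropper something about it. Over noiseless links, $j$ messages with forgery probability $2^{-n\alpha}$ need about $(j+1)n\alpha$ key bits [4], [5]. Noise on the eavesdropper's link slows this wear, and our aim is to determine by how much.

Perazzone, Graves, Yu and Blum [1] posed the question as a rate region. Their main theorem is an inner bound, which builds on Lai et al. [6], Gungor and Koksal [7], and their own one-round bound [3]. To our knowledge it is the best published bound for $j$ rounds. It comes without a converse, the obstacle being rare events in which the adversary's channel is unusually clear. The companion paper [2] removes these events from the metric and characterizes the resulting one-round region. Chen et al. [8] reuse a key for polynomially many messages, but do not seek the trade-off at a prescribed forgery exponent.

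We keep the metric of [1] and prove the following for finite-alphabet memoryless channels.

1. The inner bound of [1] can be enlarged (Theorem 1). An adversary may have an unusually clear channel in a few rounds, but having one in all rounds is less likely than guessing a valid transmission.
2. For $r>0$ and $r+\alpha$ at most the main channel's capacity, the least key consumption rate is $\max\{0,\alpha-C_s(r+\alpha)\}+O(j^{-1/2})$. Here $C_s$ is the single-letter secrecy function of Csiszár and Körner (Theorem 2 and Corollary 3).
3. For the binary symmetric channels described in the abstract, and such $r$ and $\alpha$, the total key per unit blocklength is bounded in $j$ when $\alpha$ is below the secrecy capacity. It grows as $\sqrt j$ at the secrecy capacity, and linearly above it (Theorem 4).

We do not determine the region for arbitrary channels at a fixed $j$.

Section II gives the formulation and Section III reviews the earlier methods we use. The results are in Section IV and a comparison with [1] is in Section V. The appendices contain the proofs of the theorems.

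## II. Formulation

### A. Notation

All alphabets are finite, $\log$ is to base two, and $|x|^+=\max\{x,0\}$. Bold letters denote sequences of length $n$, and $\mathbf Z^i=(\mathbf Z_1,\dots,\mathbf Z_i)$. Entropy, mutual information and divergence are written $\mathbb H$, $\mathbb I$ and $\mathbb D$. Binary entropy and binary divergence are $h(\cdot)$ and $d(\cdot\|\cdot)$.

Fix channels $t\in\mathcal P(\mathcal Y|\mathcal X)$ and $q\in\mathcal P(\mathcal Z|\mathcal X)$, and let $C$ be the capacity of $t$. A triple $(W,U,X)$ of finite random variables is *admissible* if $X\in\mathcal X$ and $W$ is a function of $U$. The outputs of $t$ and $q$ on input $X$ are $Y$ and $Z$.

Given an admissible triple and a test channel $\zeta\in\mathcal P(\mathcal Z|\mathcal X,\mathcal U)$ with output $Z_\zeta$, define

$$\mathbb D(\zeta)=\sum_{u,x}p(u,x)\,\mathbb D\big(\zeta(\cdot|x,u)\,\|\,q(\cdot|x)\big),$$

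$$\mathbb S(\zeta)=\max\big\{0,\ \mathbb I(U;Y|W)-\mathbb I(U;Z_\zeta|W),\ \mathbb I(U;Y)-\mathbb I(U;Z_\zeta)\big\},$$

$$\mathbb L(\delta)=\min\big\{\mathbb D(\zeta)+\mathbb S(\zeta):\ \mathbb D(\zeta)\le\delta\big\},\qquad 0\le\delta\le\infty .$$

The function $\mathbb L$ is non-increasing.

### B. Model

The model is that of [1]. Alice and Bob share a key $K$ that is uniform on $\mathcal K$. The messages $M_1,\dots,M_j$ are uniform on $\mathcal M$ and independent of each other and of $K$.

In round $i$, Alice draws $\mathbf X_i$ from $f_i(\cdot|M_i,K)$ using fresh randomness. The adversary, Gríma, observes $\mathbf Z_i$ through $n$ independent uses of $q$. If he stays passive, Bob observes $\mathbf Y_i$ through $n$ independent uses of $t$. If he interlopes, Bob instead observes a sequence drawn from a kernel $\psi(\cdot|\mathbf Z^i)$ of Gríma's choosing.

On observing $\mathbf y$, Bob draws his output from $\varphi_i(\cdot|\mathbf y,K)$. The output is a message or the rejection symbol $\mathbf !$. Only the marginal channels matter, so we take $\mathbf Y_i$ and $\mathbf Z_i$ independent given $\mathbf X_i$.

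### C. Operational Definitions

Let $\varepsilon$ be the largest probability, over the rounds, that Bob fails to output $M_i$ when Gríma is passive. (The display defining $\varepsilon$ in [1] prints a minimum over rounds. We read it as a maximum, as does the error analysis in [1, App. C].) Let $\omega$ be the largest probability, over $i$ and $\psi$, that Bob's output lies in $\mathcal M\setminus\{M_i\}$ when Gríma interlopes.

A non-negative triple $(r,\alpha,\kappa)$ belongs to the *average authentication capacity region* $\mathcal C_{\mathrm{AA}(j)}(t,q)$ if some sequence of codes satisfies

$$\varepsilon\to0,\qquad \log|\mathcal M|\ge nr-o(n),\qquad \omega\le2^{-n\alpha+o(n)},\qquad \log|\mathcal K|\le nj\kappa+o(n)$$

as $n\to\infty$ with $j$ fixed. The region is closed, so it is described by the *total key rate*

$$\mathbb K_j(r,\alpha)=\inf\{j\kappa:\ (r,\alpha,\kappa)\in\mathcal C_{\mathrm{AA}(j)}(t,q)\}.$$

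Deleting the last round of a code shows that $\mathbb K_j$ is non-decreasing in $j$.

## III. Prior methods

### A. Perazzone, Graves, Yu and Blum's strategy

The scheme of [1] hides one part of the key in a superposition code, following [6]. It spends the other part on Simmons' construction [4]. In our notation, [1, Theorem 5] states that $(r,\alpha,\kappa)$ is achievable if some admissible triple satisfies

$$r+\alpha\le\mathbb I(U;Y),\qquad \alpha\le j\kappa,\qquad (j+1)\alpha-j\kappa\le j\min\{\mathbb L(\infty),\ \mathbb I(U;Y|W)\}.\tag{1}$$

We use the same superposition code, but attach a single tag computed from the message and the whole key, as in classical message authentication [14]. We estimate Gríma's chance of guessing the key by type counting, in the manner of [11], [12]. For a code that transmits the whole key, a multi-round exponent resembling ours appears in [1, Theorem 14]. Our gain comes from obtaining such an exponent with a key much longer than the tag.

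### B. Maurer's argument

Maurer [5] treats authentication as a hypothesis test. This bounds from below the information each transmission must carry about the key, and the chain rule adds these bounds over the rounds. Our converses start from this argument. For binary channels we combine it with the change of channel familiar from sphere-packing bounds [10] and with an entropy inequality of Kaimanovich and Vershik [13].

### C. Broadcast channel with confidential communications

The work of Csiszár and Körner [9], [10, Ch. 17] leads to the function

$$C_s(R)=\max\big\{\mathbb I(U;Y|W)-\mathbb I(U;Z|W):\ (W,U,X)\text{ admissible},\ \mathbb I(U;Y)\ge R\big\},\qquad 0\le R\le C.$$

It is non-negative, as $W=U=X$ shows.

By Carathéodory's theorem, $W$ can be restricted to $|\mathcal X|+2$ values while preserving $p_X$, $\mathbb H(Y|U)$ and the objective. For each $w$, $U$ can then be restricted to $|\mathcal X|+2$ values while preserving $p_{X|W=w}$, $\mathbb H(Y|U,W=w)$ and $\mathbb H(Z|U,W=w)$. By compactness, the maximum is attained and $C_s$ is left-continuous.

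## IV. Main Contributions

The first result enlarges (1).

**Theorem 1.** *Let $r,\alpha,\kappa\ge0$. If some admissible triple satisfies*

$$r+\alpha\le\mathbb I(U;Y),\qquad \alpha\le j\kappa,\qquad (i+1)\alpha-j\kappa\le i\,\mathbb L(\alpha/i)\quad(i=1,\dots,j),\tag{2}$$

*then $(r,\alpha,\kappa)\in\mathcal C_{\mathrm{AA}(j)}(t,q)$.*

The proof is in Appendix B. Conditions (1) imply (2), since they give

$$j\kappa\ge\alpha+j|\alpha-\mathbb L(\infty)|^+\ge\alpha+i\big(\alpha-\mathbb L(\alpha/i)\big).$$

The argument $\alpha/i$ has a simple meaning. Gríma's channel behaves like $\zeta$ in $i$ given rounds with probability about $2^{-ni\mathbb D(\zeta)}$. If this is below $2^{-n\alpha}$, the code can afford to lose the entire key on that event. Only test channels with $\mathbb D(\zeta)\le\alpha/i$ must be withstood, and these approach $q$ as $i$ grows.

The next theorem shows that the resulting bound is nearly optimal for large $j$.

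**Theorem 2.** *Let $r>0$, $\alpha\ge0$ and $j\ge1$. Then $\mathbb K_j(r,\alpha)$ is finite if and only if $r+\alpha\le C$. In that case, with $v=2|\mathcal Z|+2$ and any $\theta\in(0,\frac12]$,*

$$\alpha+j\,|\alpha-C_s(r+\alpha)|^+\ \le\ \mathbb K_j(r,\alpha)\ \le\ \alpha+\frac\alpha\theta+j\,|\alpha-C_s(r+\alpha)+v\theta|^+ .\tag{3}$$

The assumption $r>0$ is needed, because a code with a single message cannot be forged. For $j=1$, a converse under the weaker typical metric is already given in [2], and we claim no novelty for that case of the lower bound.

**Corollary 3.** *Let $r>0$ and $\alpha,\kappa\ge0$.*

1. *If $r+\alpha\le C$, then for every $j$,*
$$0\le\mathbb K_j(r,\alpha)-\alpha-j|\alpha-C_s(r+\alpha)|^+\le(2\alpha+|\mathcal Z|+1)\sqrt j .$$
2. *If also $\alpha<C_s(r+\alpha)$, then for every $j$,*
$$\mathbb K_j(r,\alpha)\le3\alpha+\frac{v\alpha}{C_s(r+\alpha)-\alpha}.$$
3. *The triple $(r,\alpha,\kappa)$ lies in the closure of $\bigcup_j\mathcal C_{\mathrm{AA}(j)}(t,q)$ if and only if some admissible triple satisfies*
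$$r+\alpha\le\mathbb I(U;Y),\qquad \alpha-\kappa\le\mathbb I(U;Y|W)-\mathbb I(U;Z|W).\tag{4}$$

Both results are proved in Appendix C. No divergence term appears in (4). Thus the rare channel events that govern a single round have no effect on the key spent per round in the limit.

The last result shows that the term $\sqrt j$ in Corollary 3 cannot be replaced by one of smaller order.

**Theorem 4.** *Let $t$ and $q$ be binary symmetric channels (BSCs) with crossover probabilities $0\le\lambda_t<\lambda_q<\frac12$. Put*

$$c_s=h(\lambda_q)-h(\lambda_t),\qquad d_0=d(\lambda_t\|\lambda_q).$$

*Then $C_s(R)=c_s$ for all $R\in[0,C]$. There are constants $c>0$ and $\alpha_0>d_0$, depending only on the channels, such that the following hold whenever $j\ge1$, $r>0$ and $r+\alpha\le C$.*

1. *If $c_s/2\le\alpha\le c_s$, then, with $1/0=\infty$,*
$$c\min\Big\{\sqrt j,\ \frac1{c_s-\alpha}\Big\}\le\mathbb K_j(r,\alpha)\le9\min\Big\{\sqrt j,\ \frac1{c_s-\alpha}\Big\}.$$
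2. *If $\alpha>c_s$, then $\mathbb K_j(r,\alpha)\ge\alpha+j(\alpha-c_s)+c\ln(j+1)$.*
3. *If $0\le\alpha\le\alpha_0$, then $\mathbb K_j(r,\alpha)=\max\{\alpha,\ 2\alpha-d_0\}$.*

The proof is in Appendix D. For $\alpha>c_s$, our bounds place the excess of $\mathbb K_j$ over $j(\alpha-c_s)$ between the orders $\log j$ and $\sqrt j$. Its exact order remains open.

## V. Examples

Consider the channels of Theorem 4. Take $U=X$ uniform and $W$ constant, so that $\mathbb I(U;Y)=C$. By symmetry and convexity (Lemma 7 below), the minimum defining $\mathbb L$ may be taken over BSCs.

For a BSC with crossover probability $\lambda$, the objective is $d(\lambda\|\lambda_q)+|h(\lambda)-h(\lambda_t)|^+$. The function

$$d(\lambda\|\lambda_q)+h(\lambda)-h(\lambda_t)=c_s-(\lambda_q-\lambda)\log\frac{1-\lambda_q}{\lambda_q}$$

is increasing in $\lambda$. It bounds the objective from below and equals it on $[\lambda_t,\lambda_q]$. Any $\lambda<\lambda_t$ has both a larger divergence and a larger objective than $\lambda_t$. Therefore

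$$\mathbb L(\delta)=c_s-\big(\lambda_q-\lambda(\delta)\big)\log\frac{1-\lambda_q}{\lambda_q},\qquad \lambda(\delta)=\min\{\lambda\in[\lambda_t,\lambda_q]:d(\lambda\|\lambda_q)\le\delta\}.\tag{5}$$

This function is continuous, equals $d_0$ for $\delta\ge d_0$, and exceeds $d_0$ for $\delta<d_0$.

On the other hand, the choice $\zeta=t$ shows that $\mathbb L(\infty)\le d_0$ for *every* admissible triple. So (1) always requires $j\kappa\ge\alpha+j(\alpha-d_0)$.

Now let $j\ge2$ and $d_0<\alpha<\min\{jd_0,C\}$. This interval is non-empty, because $0<d_0<c_s<C$. For every $i\le j$,

$$i\big(\alpha-\mathbb L(\alpha/i)\big)<j(\alpha-d_0).$$

For $i<j$ this follows from $\mathbb L\ge d_0$, and for $i=j$ from $\mathbb L(\alpha/j)>d_0$. Hence Theorem 1 strictly improves on (1) for every $j\ge2$.

For instance, take $\lambda_t=0.05$, $\lambda_q=0.25$, $r=0.2$ and $\alpha=0.4$. Then $d_0\approx0.208$ and $c_s\approx0.525$. The total key rates $j\kappa$ required by the two inner bounds are, after rounding:

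| $j$ | 1 | 2 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| Bound (1), from [1] | 0.59 | 0.78 | 1.17 | 2.32 | 19.61 |
| Theorem 1 with (5) | 0.59 | 0.77 | 0.83 | 0.83 | 0.83 |

## Appendix A. Code construction primer

We use the standard estimates for the number, sizes and probabilities of type classes [10, Ch. 2]. The first two lemmas are also standard.

**Lemma 5.** *Let $V$ be a finite sum of independent random variables with values in $[0,w]$. Then $\Pr(V>n^2\max\{w,\mathbb EV\})\le e^{2-n^2}$.*

*Proof.* Put $\mu=\max\{w,\mathbb EV\}$, which we may assume positive. Since $e^x\le1+2x$ on $[0,1]$, independence gives $\mathbb Ee^{V/\mu}\le e^{2\mathbb EV/\mu}\le e^2$. Now apply Markov's inequality. ∎

**Lemma 6.** *Fix an admissible triple with $\mathbb I(U;Y)>0$, and joint $n$-types $p_n\to p_{UX}$. There are powers of two $N_0,N_1$, words $\mathbf u(a)$ for $a\in\mathcal A=\{1,\dots,N_0\}\times\{1,\dots,N_1\}$, and a decoder $\mathcal Y^n\to\mathcal A$ with these properties.*

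- *$n^{-1}\log N_0\to\mathbb I(W;Y)$ and $n^{-1}\log N_1\to\mathbb I(U;Y|W)$.*
- *Each $\mathbf u(a)$ has the $U$-marginal of $p_n$ as its type. Its image in $\mathcal W^n$ depends only on the first coordinate of $a$.*
- *If $a$ is uniform and the input to $t$ is uniform on $\{\mathbf x:(\mathbf u(a),\mathbf x)\text{ has type }p_n\}$, then the decoding error tends to zero.*

*Proof.* Fix $\gamma\in(0,1)$ and set

$$\log N_0=\lfloor n(1-\gamma)\mathbb I(W;Y)\rfloor,\qquad \log N_1=\lfloor n(1-\gamma)\mathbb I(U;Y|W)\rfloor .$$

Draw $N_0$ cloud centres independently and uniformly from the type class of the $W$-marginal of $p_n$. For each centre, draw $N_1$ words independently and uniformly among those of the required type that map to it. Decode to the unique word jointly typical with the output, and arbitrarily if there is no unique such word.

The uniform law on a type class, or on a conditional type class, is at most $n^{O(1)}$ times the corresponding product law. So the usual estimates for product laws apply. For any $\eta>0$, a small enough typicality tolerance gives the following for large $n$.

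- The transmitted word is atypical with exponentially small probability.
- A given word from another cloud is typical with probability at most $2^{-n(\mathbb I(U;Y)-\eta)}$. There are fewer than $N_0N_1$ such words.
- A given other word from the same cloud is typical with probability at most $2^{-n(\mathbb I(U;Y|W)-\eta)}$. There are $N_1-1$ such words, hence none if $\mathbb I(U;Y|W)=0$.

Since $\mathbb I(U;Y)=\mathbb I(W;Y)+\mathbb I(U;Y|W)$, the expected error vanishes for small $\eta$. Letting $\gamma\to0$ sufficiently slowly proves the lemma. ∎

Let $\mathcal Q$ be the compact convex set of test channels with $\zeta(z|x,u)=0$ whenever $q(z|x)=0$. The minimum defining $\mathbb L$ may be taken over $\mathcal Q$.

**Lemma 7.** *The functions $\mathbb D(\zeta)$ and $\mathbb D(\zeta)+\mathbb S(\zeta)$ are convex on $\mathcal Q$.*

*Proof.* Divergence is convex. Also,

$$\mathbb D(\zeta)-\mathbb I(U;Z_\zeta|W)=\mathbb I(X;Z_\zeta|U)-\mathbb H(Z_\zeta|W)-\mathbb E\log q(Z_\zeta|X).$$

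Each term on the right, taken with its sign, is convex in $\zeta$. The same holds with $W$ constant. So $\mathbb D+\mathbb S$ is a maximum of three convex functions. ∎

## Appendix B. Proof of Theorem 1

It suffices to treat $r=\mathbb I(U;Y)-\alpha$. The case $\mathbb I(U;Y)=0$ is trivial, so assume $\mathbb I(U;Y)>0$.

### A. Code construction

Take the code of Lemma 6. Identify $\mathcal A$ with $\mathcal M\times\mathcal T$, where $n^{-1}\log|\mathcal M|\to r$ and $n^{-1}\log|\mathcal T|\to\alpha$. Let $|\mathcal K|=\lceil2^{nj\kappa}\rceil$.

**Random tags.** Choose all values $g_i(k,m)\in\mathcal T$ independently and uniformly, for $i\le j$, $k\in\mathcal K$ and $m\in\mathcal M$. These tables are public.

**Encoder.** In round $i$, Alice sends the index $(M_i,g_i(K,M_i))$ as in Lemma 6.

**Decoder.** Bob decodes an index $(m',\tau)$ without using the key. He outputs $m'$ if $\tau=g_i(K,m')$, and $\mathbf !$ otherwise.

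### B. Message error analysis

Averaged over the tables, the transmitted index is uniform on $\mathcal A$. The mean error in each round is therefore at most the error $\varepsilon_n\to0$ of Lemma 6. By Markov's inequality and the union bound, $\varepsilon\le2j\varepsilon_n$ with probability at least $1/2$.

### C. Authentication rate analysis

We shall apply Lemma 5 to $2^{O(n)}$ sums. With probability tending to one, all the resulting bounds hold together. For large $n$ we can thus fix tables that satisfy all of them and also have $\varepsilon\le2j\varepsilon_n$.

*1) Reduction to guessing the key.* Let

$$G=\sum_{\mathbf z^j}\max_k\Pr(K=k,\mathbf Z^j=\mathbf z^j).$$

Fix $i$, $\mathbf z^i$ and $(m',\tau)$, and put

$$w(k)=\Pr(K=k,\ \mathbf Z^i=\mathbf z^i,\ M_i\ne m').$$

These weights do not depend on the entries $g_i(\cdot,m')$. Conditioning on all other entries and applying Lemma 5 gives

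$$\sum_kw(k)\,1\{g_i(k,m')=\tau\}\le n^2\Big[\max_k\Pr(K=k,\mathbf Z^i=\mathbf z^i)+\frac{\Pr(\mathbf Z^i=\mathbf z^i)}{|\mathcal T|}\Big].$$

Gríma's sequence matters only through the index it decodes to. His best success probability in round $i$ is therefore at most the left side, maximized over $(m',\tau)$ and summed over $\mathbf z^i$. Guessing $K$ from $\mathbf Z^i$ is no easier than guessing it from $\mathbf Z^j$, so

$$\omega\le n^2\big(G+|\mathcal T|^{-1}\big).\tag{6}$$

*2) One round.* Say that a round with index $a$ has *type $\zeta$* if $(\mathbf u(a),\mathbf X_i,\mathbf Z_i)$ has joint type $p_n\times\zeta$. The probability $\beta_\zeta$ of this event does not depend on $a$.

Only $\zeta\in\mathcal Q$ need be considered. On $\mathcal Q$, all the information quantities below are jointly continuous in the input law and $\zeta$. Replacing $p_n$ by $p_{UX}$ therefore changes them by $o(1)$, uniformly in $\zeta$. In particular,

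$$\beta_\zeta\le2^{-n\mathbb D(\zeta)+o(n)}.$$

Let $\mathcal B(a)$ be the set of $\mathbf z$ whose joint type with $\mathbf u(a)$ is the $(U,Z)$-marginal of $p_n\times\zeta$. Its size $N_\zeta=2^{n\mathbb H(Z_\zeta|U)+o(n)}$ does not depend on $a$. The coordinate permutations fixing $\mathbf u(a)$ act transitively on $\mathcal B(a)$. They preserve joint types and the law of $(\mathbf X_i,\mathbf Z_i)$ given $a$. So, given $a$ and the type $\zeta$, the sequence $\mathbf Z_i$ is uniform on $\mathcal B(a)$.

With $\Lambda(\mathbf z)=\{a:\mathbf z\in\mathcal B(a)\}$, it follows that

$$\Pr(\mathbf Z_i=\mathbf z,\text{ type }\zeta\mid K=k)=\frac{\beta_\zeta}{N_\zeta|\mathcal M|}\sum_m1\{(m,g_i(k,m))\in\Lambda(\mathbf z)\}.$$

The sum has independent terms and mean $|\Lambda(\mathbf z)|/|\mathcal T|$. It vanishes unless $\mathbf z$ lies in $\mathcal B=\bigcup_a\mathcal B(a)$. By Lemma 5, it is at most

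$$n^2\big(1\{\mathbf z\in\mathcal B\}+|\Lambda(\mathbf z)|/|\mathcal T|\big).$$

Since $\sum_{\mathbf z}|\Lambda(\mathbf z)|=|\mathcal A|N_\zeta$, we obtain

$$\sum_{\mathbf z}\max_k\Pr(\mathbf Z_i=\mathbf z,\text{ type }\zeta\mid K=k)\le n^2\beta_\zeta\Big(1+|\mathcal T|\frac{|\mathcal B|}{|\mathcal A|N_\zeta}\Big).$$

Counting $\mathcal B$ by codewords, by cloud centres, and by the type of $\mathbf z$ gives

$$|\mathcal B|\le2^{o(n)}\min\big\{|\mathcal A|N_\zeta,\ N_02^{n\mathbb H(Z_\zeta|W)},\ 2^{n\mathbb H(Z_\zeta)}\big\}.$$

By the rates in Lemma 6, this says that $|\mathcal B|/(|\mathcal A|N_\zeta)\le2^{-n\mathbb S(\zeta)+o(n)}$. Hence

$$\sum_{\mathbf z}\max_k\Pr(\mathbf Z_i=\mathbf z,\text{ type }\zeta\mid K=k)\le2^{-n\left(\mathbb D(\zeta)-|\alpha-\mathbb S(\zeta)|^+\right)+o(n)}.\tag{7}$$

*3) All rounds.* For each tuple of types, let

$$G(\zeta_1,\dots,\zeta_j)=\sum_{\mathbf z^j}\max_k\Pr(K=k,\ \mathbf Z^j=\mathbf z^j,\text{ the rounds have types }\zeta_1,\dots,\zeta_j).$$

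Then $G$ is at most the sum of these $n^{O(1)}$ terms. We show that each is at most $2^{-n\alpha+o(n)}$.

Suppose first that $\sum_\ell\mathbb D(\zeta_\ell)>\alpha$. Replacing the maximum over $k$ by a sum bounds the term by $\prod_\ell\beta_{\zeta_\ell}\le2^{-n\alpha+o(n)}$.

Suppose instead that $\sum_\ell\mathbb D(\zeta_\ell)\le\alpha$. The rounds are independent given $K$, so (7) bounds the term by $2^{-nE+o(n)}$, where

$$E=j\kappa+\sum_{\ell=1}^j\big(\mathbb D(\zeta_\ell)-|\alpha-\mathbb S(\zeta_\ell)|^+\big).$$

Let $\mathcal I=\{\ell:\mathbb S(\zeta_\ell)<\alpha\}$ and $i=|\mathcal I|$. If $i=0$, then $E\ge j\kappa\ge\alpha$. Otherwise let $\bar\zeta$ be the average of $\zeta_\ell$ over $\ell\in\mathcal I$. Lemma 7 gives $\mathbb D(\bar\zeta)\le\alpha/i$, and then

$$E\ge j\kappa-i\alpha+\sum_{\ell\in\mathcal I}\big(\mathbb D(\zeta_\ell)+\mathbb S(\zeta_\ell)\big)\ge j\kappa-i\alpha+i\,\mathbb L(\alpha/i)\ge\alpha .$$

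The last inequality is (2).

Thus $G\le2^{-n\alpha+o(n)}$, and (6) completes the proof. ∎

## Appendix C. Proof of Theorem 2 and Corollary 3

### A. An attack

Fix a sequence of codes achieving $(r,\alpha,\kappa)$ with $r>0$. For use in Appendix D, the next lemma allows Gríma's channel to be changed.

**Lemma 8.** *Let $q_1,\dots,q_j\in\mathcal P(\mathcal Z|\mathcal X)$ satisfy $\delta_\ell=\max_x\mathbb D(q_\ell(\cdot|x)\|q(\cdot|x))<\infty$. Let $\tilde{\mathbf Z}_\ell$ be the output of the memoryless channel $q_\ell$ on input $\mathbf X_\ell$. Then, for $1\le i\le j$,*

$$\mathbb I(K;\mathbf Y_i|\tilde{\mathbf Z}^{i-1})\ge n\Big(\alpha-\sum_{\ell<i}\delta_\ell\Big)-o(n),\tag{8}$$

$$\mathbb H(K|\tilde{\mathbf Z}^j)\ge n\Big(\alpha-\sum_{\ell\le j}\delta_\ell\Big)-o(n).\tag{9}$$

*Proof.* Fix $i$ and $m\in\{i-1,i\}$. Let $(M',\mathbf Y')$ be a copy of $(M_i,\mathbf Y_i)$ generated with the same key, and independent of everything else given $K$. Let $\hat M$ be the output of $\varphi_i$ on $(\mathbf Y',K)$.

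Write $P$ for the law of $(K,M^i,\mathbf X^i,\tilde{\mathbf Z}^m,\mathbf Y',\hat M)$. Obtain a second law $Q$ by two changes. The observations are generated by $q$, and $\mathbf Y'$ is drawn from the observations through the kernel $P_{\mathbf Y'|\tilde{\mathbf Z}^m}$, extended arbitrarily to observations of zero probability.

Consider the event $F=\{\hat M\in\mathcal M\setminus\{M_i\}\}$. The law $Q$ describes a permitted attack on round $i$, so $Q(F)\le\omega$. Under $P$, the event occurs whenever $\hat M=M'\ne M_i$. Hence $P(F)\ge1-\varepsilon-|\mathcal M|^{-1}\to1$. Data processing gives

$$\mathbb D(P\|Q)\ge P(F)\log\frac1{Q(F)}-1\ge n\alpha-o(n).$$

The chain rule for divergence gives

$$\mathbb D(P\|Q)\le n\sum_{\ell\le m}\delta_\ell+\mathbb I(K;\mathbf Y'|\tilde{\mathbf Z}^m).$$

For $m=i-1$, the triples $(K,\tilde{\mathbf Z}^m,\mathbf Y')$ and $(K,\tilde{\mathbf Z}^m,\mathbf Y_i)$ have the same law, which proves (8). For $m=i=j$, the mutual information is at most $\mathbb H(K|\tilde{\mathbf Z}^j)$, which proves (9). ∎

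### B. The lower bound

Take every $q_\ell=q$. Fix a round $i$, and write $O=\mathbf Z^{i-1}$, $J=(K,M_i)$, $\mathbf Y=\mathbf Y_i$ and $\mathbf Z=\mathbf Z_i$.

Fano's inequality gives $\mathbb H(M_i|\mathbf Y,K)\le1+\varepsilon\log|\mathcal M|$. This forces $\log|\mathcal M|=O(n)$, so the right side is $o(n)$. Since $M_i$ is independent of $(K,O)$, (8) yields

$$\mathbb I(J;\mathbf Y|O)\ge n\alpha+\log|\mathcal M|-o(n).\tag{10}$$

Also $\mathbb I(J;\mathbf Z|O)\le\mathbb I(K;\mathbf Z|O)+\log|\mathcal M|$. Therefore

$$\mathbb I(K;\mathbf Z|O)\ge n\alpha-\big[\mathbb I(J;\mathbf Y|O)-\mathbb I(J;\mathbf Z|O)\big]-o(n).\tag{11}$$

Let $X_\ell,Y_\ell,Z_\ell$ denote the symbols within this round, and put

$$W_\ell=(O,Y_1,\dots,Y_{\ell-1},Z_{\ell+1},\dots,Z_n).$$

The Csiszár–Körner identity [9], [10, Ch. 17] states that

$$\mathbb I(J;\mathbf Y|O)-\mathbb I(J;\mathbf Z|O)=\sum_{\ell=1}^n\big[\mathbb I(J;Y_\ell|W_\ell)-\mathbb I(J;Z_\ell|W_\ell)\big].$$

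Take $T$ uniform on $\{1,\dots,n\}$ and independent of all else. Set $W=(T,W_T)$, $U=(J,W)$ and $X=X_T$. This triple is admissible. By memorylessness, given $(U,X)$ the symbols $Y_T$ and $Z_T$ are outputs of $t$ and $q$ on input $X$. The bracket in (11) thus equals $n[\mathbb I(U;Y|W)-\mathbb I(U;Z|W)]$.

Moreover, by (10),

$$n\,\mathbb I(U;Y)\ge\sum_\ell\mathbb I(J;Y_\ell|O,Y_1,\dots,Y_{\ell-1})=\mathbb I(J;\mathbf Y|O)\ge n(r+\alpha)-o(n).$$

It follows that $r+\alpha\le C$. By the left-continuity of $C_s$, the bracket in (11) is at most $nC_s(r+\alpha)+o(n)$. Mutual information is non-negative, so

$$\mathbb I(K;\mathbf Z_i|\mathbf Z^{i-1})\ge n|\alpha-C_s(r+\alpha)|^+-o(n).$$

Substituting this and (9) into

$$\log|\mathcal K|=\sum_{i=1}^j\mathbb I(K;\mathbf Z_i|\mathbf Z^{i-1})+\mathbb H(K|\mathbf Z^j)\tag{12}$$

proves the lower bound in (3).

### C. The upper bound

Let $r+\alpha\le C$, and take a triple attaining $C_s(r+\alpha)$. Let $p$ be the law of $(W,U,X,Z)$ under $q$, and define

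$$\xi=\ln\frac{p(Z|U)}{p(Z|W)}.$$

Write $\mathbb E$ for expectation under $p$, and $\mathbb E_\zeta$ for expectation when $Z$ is generated by $\zeta\in\mathcal Q$. Then

$$\mathbb I(U;Z_\zeta|W)=\frac{\mathbb E_\zeta\xi}{\ln2}+\mathbb D(p_{Z_\zeta|U}\|p_{Z|U}|p_U)-\mathbb D(p_{Z_\zeta|W}\|p_{Z|W}|p_W)\le\frac{\mathbb E_\zeta\xi}{\ln2}+\mathbb D(\zeta),$$

by data processing. Consequently,

$$\mathbb D(\zeta)+\mathbb S(\zeta)\ge\mathbb I(U;Y|W)-\frac{\mathbb E_\zeta\xi}{\ln2}.\tag{13}$$

We have $\mathbb Ee^{\xi}\le\mathbb E[1/p(Z|W)]\le|\mathcal Z|$ and $\mathbb Ee^{-\xi}\le1$. Hence $\mathbb Ee^{|\xi|}\le|\mathcal Z|+1$. Use the inequalities $e^y\le1+y+\frac12y^2e^{|y|}$ and $x^2e^{|x|/2}\le16e^{-2}e^{|x|}$. For $0<\theta\le\frac12$, they give

$$\ln\mathbb Ee^{\theta\xi}\le\theta\,\mathbb E\xi+8e^{-2}(|\mathcal Z|+1)\theta^2\le\big(\theta\,\mathbb I(U;Z|W)+v\theta^2\big)\ln2 .$$

The variational inequality for divergence states that $\theta\,\mathbb E_\zeta\xi\le\mathbb D(\zeta)\ln2+\ln\mathbb Ee^{\theta\xi}$. Together with (13), this yields

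$$\mathbb L(\delta)\ge C_s(r+\alpha)-\frac\delta\theta-v\theta .$$

For $1\le i\le j$ we conclude that

$$i\big(\alpha-\mathbb L(\alpha/i)\big)\le\frac\alpha\theta+j\,|\alpha-C_s(r+\alpha)+v\theta|^+ .$$

Theorem 1 now gives the upper bound in (3). ∎

### D. Proof of Corollary 3

For part 1, take $\theta=1/(2\sqrt j)$ in (3). For part 2, take $\theta=\min\{\frac12,(C_s(r+\alpha)-\alpha)/v\}$.

For part 3, condition (4) is equivalent to $r+\alpha\le C$ and $\kappa\ge|\alpha-C_s(r+\alpha)|^+$. By Section III-C, these inequalities define a closed set. By Theorem 2, the set contains every achievable triple with $r>0$. Conversely, suppose (4) holds. By part 1, the achievable triples $(r,\alpha,\max\{\kappa,\mathbb K_j(r,\alpha)/j\})$ converge to $(r,\alpha,\kappa)$. ∎

## Appendix D. Proof of Theorem 4

### A. Entropy under binary noise

For a random $\mathbf X\in\{0,1\}^n$, let $\mathbf X^{(\lambda)}$ be $\mathbf X$ plus independent i.i.d. Bernoulli$(\lambda)$ noise, modulo two. For $\theta\in[0,1]$, define $\lambda_\theta\in[\lambda_t,\lambda_q]$ by

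$$1-2\lambda_\theta=(1-2\lambda_t)^\theta(1-2\lambda_q)^{1-\theta}.$$

**Lemma 9.** *If $(O,\mathbf X)$ is a pair of finite random variables independent of the noise, then*

$$0\le\mathbb H(\mathbf X^{(\lambda)}|O)-\mathbb H(\mathbf X^{(\lambda_t)}|O)\le n\big(h(\lambda)-h(\lambda_t)\big)\qquad(\lambda_t\le\lambda\le\lambda_q),\tag{14}$$

$$\mathbb H(\mathbf X^{(\lambda_\theta)}|O)\ge\theta\,\mathbb H(\mathbf X^{(\lambda_t)}|O)+(1-\theta)\,\mathbb H(\mathbf X^{(\lambda_q)}|O).\tag{15}$$

*Proof.* We can form $\mathbf X^{(\lambda)}$ by adding further independent noise to $\mathbf X^{(\lambda_t)}$. This cannot decrease the conditional entropy, and it cannot increase the conditional mutual information with $\mathbf X$. These are the two inequalities in (14).

For (15), index the noise $\mathbf N_s$ by $s=-\ln(1-2\lambda)$. This parameter adds when independent noises are added. Put $\phi(s)=\mathbb H(\mathbf X\oplus\mathbf N_s|O)$. For $\Delta>0$ and an independent noise $\mathbf N'_\Delta$,

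$$\phi(s+\Delta)-\phi(s)=\mathbb I(\mathbf N'_\Delta;\mathbf X\oplus\mathbf N_s\oplus\mathbf N'_\Delta|O).$$

By data processing, the right side is non-increasing in $s$; this is the inequality of [13]. Since $\phi$ is continuous, it is concave, and (15) follows. ∎

Applying (14) with $n=1$ shows that, for every admissible triple,

$$\mathbb I(U;Y|W)-\mathbb I(U;Z|W)=[\mathbb H(Y|W)-\mathbb H(Z|W)]+[\mathbb H(Z|U)-\mathbb H(Y|U)]\le c_s .$$

Equality holds for the triple of Section V, which has $\mathbb I(U;Y)=C$. So $C_s(R)=c_s$ on $[0,C]$.

The function $\theta\mapsto\lambda_q-\lambda_\theta$ is convex, vanishes at $0$, and has positive derivative there. On $[0,1]$ it therefore lies between two positive multiples of $\theta$. We also have

$$h(\lambda_q)-h(\lambda)\ge h'(\lambda_q)(\lambda_q-\lambda),\qquad d(\lambda\|\lambda_q)\le\frac{(\lambda_q-\lambda)^2}{\lambda_q(1-\lambda_q)\ln2}.$$

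Hence there are constants $0<A\le B$, depending only on the channels, such that

$$h(\lambda_q)-h(\lambda_\theta)\ge A\theta,\qquad d(\lambda_\theta\|\lambda_q)\le B\theta^2\qquad(0\le\theta\le1).\tag{16}$$

### B. Proof of part 1

Put $\eta=c_s-\alpha\ge0$. Corollary 3, with $|\mathcal Z|=2$ and $\alpha,\eta\le1$, gives $\mathbb K_j\le6\sqrt j$ and $\mathbb K_j\le9/\eta$.

For the lower bound, fix codes achieving $(r,\alpha,\kappa)$. We compare Gríma's actual observations $\mathbf Z_\ell$ with the clearer observations $\tilde{\mathbf Z}_\ell$ obtained through a BSC$(\lambda_\theta)$ in every round. Put $\delta=d(\lambda_\theta\|\lambda_q)$.

Fix a round $i$, and write $\mathbf X=\mathbf X_i$, $O=\mathbf Z^{i-1}$, $\tilde O=\tilde{\mathbf Z}^{i-1}$ and $H_0=\mathbb H(\mathbf X^{(\lambda_t)}|K)$. Both $O$ and $\tilde O$ are independent of $\mathbf X$ given $K$. So (8) gives

$$\mathbb H(\mathbf X^{(\lambda_t)}|\tilde O)\ge H_0+n\big(\alpha-(i-1)\delta\big)-o(n).\tag{17}$$

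Next, using the left inequality of (14) and then (8) for the actual channel,

$$\begin{aligned}\mathbb H(\mathbf X^{(\lambda_q)}|\tilde O)&\ge\mathbb H(\mathbf X^{(\lambda_q)}|K)=\mathbb H(\mathbf X^{(\lambda_q)}|O)-\mathbb I(K;\mathbf Z_i|O)\\&\ge\mathbb H(\mathbf X^{(\lambda_t)}|O)-\mathbb I(K;\mathbf Z_i|O)\\&\ge H_0+n\alpha-\mathbb I(K;\mathbf Z_i|O)-o(n).\end{aligned}\tag{18}$$

The right inequality of (14), conditioned on $K$, gives

$$\mathbb H(\mathbf X^{(\lambda_\theta)}|K)\le H_0+n\big(h(\lambda_\theta)-h(\lambda_t)\big).\tag{19}$$

Now $\mathbb I(K;\tilde{\mathbf Z}_i|\tilde O)=\mathbb H(\mathbf X^{(\lambda_\theta)}|\tilde O)-\mathbb H(\mathbf X^{(\lambda_\theta)}|K)$. Bound the first entropy by (15), (17) and (18), and the second by (19). The result is

$$\mathbb I(K;\tilde{\mathbf Z}_i|\tilde{\mathbf Z}^{i-1})+(1-\theta)\,\mathbb I(K;\mathbf Z_i|\mathbf Z^{i-1})\ge n\big[h(\lambda_q)-h(\lambda_\theta)-\eta-\theta(i-1)\delta\big]-o(n).$$

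Sum this over $i\le m$, for any $m\le j$. By the chain rule, each of the two sums on the left is at most $\log|\mathcal K|$. Using (16), we obtain

$$2\,\mathbb K_j\ge m(A\theta-\eta)-\tfrac12B\theta^3m^2 .$$

Choose $\theta=\sqrt{A/(Bm)}\le1$ and put $c_1=\frac A4\sqrt{A/B}$. The bound becomes

$$2\,\mathbb K_j\ge2c_1\sqrt m-m\eta .$$

If $\eta\le c_1$, take $m=\min\{j,\lfloor c_1^2/\eta^2\rfloor\}$, with $m=j$ when $\eta=0$. Then $m\eta\le c_1\sqrt m$, so

$$\mathbb K_j\ge\frac{c_1}2\sqrt m\ge\frac{c_1}2\min\Big\{\sqrt j,\ \frac{c_1}{\sqrt2\,\eta}\Big\}.$$

If $\eta>c_1$, Theorem 2 gives $\mathbb K_j\ge\alpha\ge c_s/2\ge c_sc_1/(2\eta)$. This proves part 1.

### C. Proof of parts 2 and 3

Let $q_i$ be a BSC$(\mu_i)$ with $\mu_i\in[\lambda_t,\lambda_q]$. Apply the left inequality of (14) conditioned on $\tilde{\mathbf Z}^{i-1}$, and the right inequality conditioned on $K$. This gives

$$\mathbb I(K;\tilde{\mathbf Z}_i|\tilde{\mathbf Z}^{i-1})\ge\mathbb I(K;\mathbf Y_i|\tilde{\mathbf Z}^{i-1})-n\big(h(\mu_i)-h(\lambda_t)\big).$$

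Insert this, (8) and (9) into the chain rule (12), written for $\tilde{\mathbf Z}^j$. The divergence of round $i$ is subtracted $m=j-i+1$ times. Optimizing each $\mu_i$ yields

$$\mathbb K_j\ge\alpha+\sum_{m=1}^j\ \max_{\lambda_t\le\lambda\le\lambda_q}\big[\alpha-h(\lambda)+h(\lambda_t)-m\,d(\lambda\|\lambda_q)\big].\tag{20}$$

For part 2, take $\lambda=\lambda_\theta$ with $\theta=A/(2Bm)$. By (16), the $m$-th term of (20) is at least $\alpha-c_s+A^2/(4Bm)$. The claim follows from $\sum_{m\le j}1/m\ge\ln(j+1)$.

For part 3, use (20) with one round and $\lambda=\lambda_t$. It gives $\mathbb K_j\ge\mathbb K_1\ge2\alpha-d_0$, and Theorem 2 gives $\mathbb K_j\ge\alpha$.

For the matching upper bound, take $\mathbb L$ from (5). The function $\alpha-\mathbb L(\alpha/2)$ is continuous, strictly increasing and unbounded, and it is negative at $\alpha=d_0$. Let $\alpha_0>d_0$ be its zero, and suppose $\alpha\le\alpha_0$.

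For $i\ge2$ we have $\mathbb L(\alpha/i)\ge\mathbb L(\alpha/2)\ge\alpha$, so these constraints in (2) follow from $j\kappa\ge\alpha$. Since $\mathbb L(\alpha)\ge d_0$, the constraint for $i=1$ follows from $j\kappa\ge2\alpha-d_0$. Theorem 1 therefore gives $\mathbb K_j\le\max\{\alpha,2\alpha-d_0\}$. ∎
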